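\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pt}[2]{\langle #1,#2\rangle}
\newcommand{\atari}{\mathrm{atari}}
\newcommand{\escape}{\mathrm{escape}}
\newcommand{\kp}{\rightsquigarrow}

\title{Life and Death in Go Is Undecidable\\ for Finite Positions on the Infinite Board}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A life and death problem in Go asks whether Black can capture a marked white stone. We study this question for finitely many stones on an otherwise empty infinite board, with suicide forbidden. We show that (i) it is undecidable, with the basic ko rule and with the superko rule, and (ii) with the basic ko rule it is RE-complete, and every forced capture takes a bounded number of moves. Our construction also shows that no algorithm can find the board size beyond which the status of a corner position stops changing, even if such a size is promised to exist.
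\end{abstract}

\section{Introduction}

Hardness proofs for Go build a machine out of stones and keep the play inside it. In his study of Kill-all Go, Zhang \cite{zhang} avoided ladders because they leave large vacant areas, where play is hard to control. We ask what such areas add to the game. It turns out that they supply unbounded memory, so that finitely many stones can force an arbitrary computation.

Our board is $\mathbb Z^2$. A \emph{chain} is a maximal connected set of stones of one colour, and its \emph{liberties} are the adjacent vacant points. A chain with one liberty is in \emph{atari}. An \emph{eye} of a chain is a vacant point whose four neighbours belong to that chain. A move is a pass or the placement of a stone, after which opposing chains without liberties are removed. Suicide is forbidden, and passes do not end the game. The \emph{basic ko rule} forbids a placement that restores the position before the opponent's last move. The \emph{superko rule} forbids a placement that restores any earlier position. Our results on superko also hold for its situational version, which takes the player to move into account.

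An instance consists of a position with finitely many stones, the player to move, and a marked white stone. The history starts at this position. We say that Black \emph{kills} if he can force the capture of the marked stone in finitely many moves. White \emph{lives} if she can force it to become part of a chain with two eyes. It is possible that neither holds.

We prove that it is undecidable whether Black kills, under either ko rule. This remains so under the promise that Black kills or White lives, so it does not depend on how endless play is judged. Moreover, all the instances can be taken to be one fixed position in which a single ladder has been played out to different lengths. For the basic ko rule we also prove a matching upper bound.

\section{Related Work}

On $n\times n$ boards, Lichtenstein and Sipser \cite{ls} established PSPACE-hardness in 1980 by chasing a group through pipes. In 1983, Robson \cite{robson} let such a chase evaluate a positive formula whose variables are kos, and obtained EXPTIME-completeness for the basic ko rule. In 1998, Cr\^a\c{s}maru \cite{tsume} found an NP-complete class of life and death problems. In 2000, Cr\^a\c{s}maru and Tromp \cite{ladders} showed that reading a ladder is PSPACE-complete. In 2015, Saffidine, Teytaud and Yen \cite{sty} proposed ladders as a tool for Kill-all Go. In 2019, Zhang \cite{zhang} used capturing races instead, and showed that Kill-all Go is PSPACE-hard with superko and EXPTIME-complete with basic ko. All of these problems are decidable, because the board is finite.

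On infinite boards, Evans and Hamkins \cite{eh} studied transfinite game values in chess. These arise when a win is forced but the loser can delay it for as long as he chooses. Hamkins and Leonessi \cite{hl} showed that they do not arise in infinite Hex, and noted that they have been exhibited in infinite Go. Very recently, Bolan and Tsevas \cite{bt} built a counter machine from finitely many chess pieces. We know of no earlier undecidability result for finite positions of ordinary two-player Go.

Several of our tools come from this literature. Section \ref{network} adapts the formula evaluation of Robson and Zhang. In particular, the use of two runners, of a shared chain whose liberties are used up by starting a chase, and of a crossover made by merging and splitting two paths follows \cite{zhang}. Letting one player announce the result of a zero test and the other dispute it is a standard device in counter games; see for example \cite{abd}. Section \ref{upper} uses the relevance zones of Thomsen \cite{thomsen} and Shih et al.\ \cite{shih}. The new ingredients are a counter made of two touching ladders, and a clock that keeps the players from undoing each other's ladder moves.

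\section{Undecidability of Life and Death}

\subsection{Overview of the Reduction}

We reduce from the halting problem for two-counter machines \cite{minsky}. Throughout this section, ``Black wins'' means that he kills, and ``White wins'' means that she lives. We use only two facts about the ko rule: a ko cannot be retaken at once, and a placement that creates a new position is never banned.

Certain white chains are called \emph{registers}. A register is \emph{strong} if it has at least two liberties, and \emph{weak} if it is in atari or has been captured. The \emph{state} is the set of strong registers. A \emph{flip} is a White move that makes a weak register strong, or a Black move that makes a strong register weak.

A network of pipes enforces a positive formula $F$ of the state. White loses unless $F$ is true after her move, and Black loses unless it is false after his. Every move must therefore be a flip, and this gives us control over the vacant part of the board. We then choose $F$ so that the flips follow a prescribed graph.

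Six of the registers are ladders that run off into the empty board. They form three pairs. The difference between the two lengths in a pair can be tested however far the ladders have run. Two pairs hold the counters, and the third is the clock.

\subsection{Gadgets}

\textbf{Strips and walls.}
We describe the position by a plane diagram in which each chain is a tree, and chains meet only in the patterns of Figures \ref{patterns} and \ref{twin}. Draw the diagram with horizontal and vertical lines, and magnify it until unrelated features are at least $50$ points apart. Each chain becomes a branching strip of width one.

Outside the patterns, every point that touches a strip, even diagonally, receives a stone of the opposite colour. These stones form chains called \emph{walls}. Each wall follows some long straight piece of a strip, and there we thicken it outwards and give it eight eyes. A \emph{post} is a white strip with eight eyes, and it also counts as a wall. All other points are left vacant. Except along the ladders, they touch neither the strips nor the vacant points of the patterns.

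A wall cannot be put in atari until its owner has filled seven of its eyes. Our strategies never fill an eye of a wall, and they win before the opponent can fill six. So we treat walls, and stones connected to them, as impossible to capture.

\begin{figure}[htbp]
\begin{verbatim}
      O O O O O        O O X X X        O O X X
      x x . x x        x x . o o        x x o o
      O O x O O        O O X X X        O O X X
      (a) joint        (b) link         (c) contact

      X X X X X        X X X X X X      O O O O O O O
      X o o o X        X X o o X X      O O x x O O O
      o o . o X        o o o . o X      x x x o . x x
      X o o o X        X X o o X X      O O x x O O O
      X X X X X        X X X X X X      O O O O O O O
      (d) eye          (e) ko           (f) notch
\end{verbatim}
\caption{The local patterns. White stones are \texttt{o} and \texttt{O}, black stones are \texttt{x} and \texttt{X}, and dots are vacant. Capital letters belong to walls.}
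\label{patterns}
\end{figure}

\textbf{Joints, links and contacts.}
A \emph{joint} is a vacant point where one, two or three strips of the same colour end. Its other neighbours, of which there is at least one, are walls of the opposite colour. A joint with only one strip is a \emph{gap}.

A \emph{link} is a vacant point between a black strip and a white strip. A black stone on it connects the black strip to a wall. A white stone on it joins the white strip and brings no new liberty.

Two chains are \emph{in contact} if they meet in two copies of pattern (c). If one of them is captured, the other gains two liberties that touch walls of its own colour. It can then reach a wall even if the opponent moves first.

\textbf{Kos and latches.}
There are three kinds of registers besides ladders. They may be in contact with black strips, but have no liberties other than those listed here.
\begin{itemize}
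\item A \emph{ko} is a register with one eye and one copy of pattern (e). As drawn, it is strong. The only flips are the two ko captures.
\item A \emph{white latch} has one liberty, which is a joint shared with a post. White can make it strong, and Black can never flip it back.
\item A \emph{black latch} has two gaps. Black can make it weak, and White cannot flip it back.
\end{itemize}

\textbf{Twin ladder gadget.}
Write $\pt ds$ for the point $(i,j)$ with $d=i-j$ and $s=i+j$, and call $s$ its \emph{height}. Its neighbours are the four points $\pt{d\pm1}{s\pm1}$. A \emph{twin} consists of two registers $L$ and $R$ that leave their walls as in Figure \ref{twin}. A ladder $X$ of length $|X|$ has one white stone and one black \emph{hunter} at each height $s=0,\dots,|X|$, placed as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & stone of $L$ & hunter of $L$ & stone of $R$ & hunter of $R$\\
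\midrule
$s$ even & $\pt0s$ & $\pt2s$ & $\pt4s$ & $\pt6s$\\
$s$ odd & $\pt1s$ & $\pt{-1}s$ & $\pt5s$ & $\pt3s$\\
\bottomrule
\end{tabular}
\end{center}
A twin of this form, with $|L|\ge4$ and $|R|\ge5$, is \emph{regular}. A ladder is \emph{turned in} if its top stone has $d\in\{1,4\}$, and \emph{turned out} otherwise. Thus both are turned out when $|L|$ is even and $|R|$ is odd.

\begin{figure}[htbp]
\begin{verbatim}
                 3   .  .  .  .  .  .  .  .  .
                 2   .  .  .  x  o  .  .  .  .
                 1   .  .  x  o  o  x  x  .  .
                 0   X  X  o  o  x  x  o  o  .
                -1   o  o  o  x  x  o  o  x  .
                -2   X  X  X  o  o  o  x  .  .
                -3   .  .  X  o  X  X  .  .  .
                -4   .  .  X  o  X  .  .  .  .
                    -2 -1  0  1  2  3  4  5  6
\end{verbatim}
\caption{A twin with $|L|=4$ and $|R|=5$, in the coordinates $(i,j)$. The strip of $L$ arrives from the west, and that of $R$ from the south.}
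\label{twin}
\end{figure}

In a regular twin, each ladder has two liberties: the places of its next stone and of its next hunter. An atari is \emph{proper} if Black plays the next hunter, and \emph{improper} otherwise. The hunters with $d\in\{2,3\}$ are called \emph{inner}. Their places form a staircase $m_0,m_1,m_2,\dots$, indexed by height. Let $M$ be the black chain containing $m_0$.

\begin{lemma}\label{ladder}
Suppose that Black puts a ladder $X$ of a regular twin in atari. Let $Y$ be the other ladder.
\begin{enumerate}
\item[(a)] If the atari is proper, White can extend on the last liberty of $X$. This gives a regular twin in which $X$ is one longer. Her only other possible flip of $X$ is the capture of $M$. It is available if and only if $Y$ is turned in and $|X|>|Y|$.
\item[(b)] The capture of $M$ gives each ladder at least three liberties.
\item[(c)] If the atari is improper, extending gives $X$ at least two liberties. If it gives exactly two, White can answer the next atari on $X$ by capturing $M$.
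\end{enumerate}
In all these positions, the two ladders share no liberty unless one of them has at least three.
\end{lemma}

\begin{proof}
(a) Let $t_X$ and $t_Y$ be the heights of the top inner hunters of $X$ and $Y$ after the atari. They have opposite parity. So $M$ consists of the $m_s$ with $s\le\min(t_X,t_Y)+1$, and the next point of the staircase is a liberty of $M$. Every inner hunter outside $M$ has two vacant neighbours on the staircase. Every other hunter belongs to a wall or has two vacant neighbours on the outside. Hence the extension captures nothing, and $M$ is the only chain of hunters that can be in atari.

The two neighbours of $m_s$ off the staircase are the places of its own ladder at heights $s\pm1$. So $M$ has a second liberty if and only if it contains a hunter whose height is at least the length of that hunter's ladder. Only the two top inner hunters can qualify. That of $X$ does, since $t_X\in\{|X|,|X|+1\}$. If $Y$ is turned out, then $t_Y=|Y|$, so both qualify, and $M$ contains the lower one. If $Y$ is turned in, then $t_Y=|Y|-1$, and $M$ is in atari exactly when $t_X>|Y|$. As $t_X$ and $|Y|$ then have the same parity, this is equivalent to $|X|>|Y|$.

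(b) $M$ contains $m_0,\dots,m_5$. Of these, $m_0,m_2,m_4$ touch $L$ and $m_1,m_3,m_5$ touch $R$.

(c) Away from the base, the map $\pt ds\mapsto\pt{5-d}{s+1}$ exchanges the two ladders. So assume that $X=L$, and put $a=|L|$ and $b=|R|$. If $a$ is even, White extends at $\pt{-1}{a+1}$ and has the liberties $\pt{-2}{a}$, $\pt{-2}{a+2}$ and $\pt0{a+2}$.

If $a$ is odd, she extends at $m_{a+1}$. The other neighbours of this stone are $\pt1{a+2}$, $m_a$ and $m_{a+2}$. If $b<a$, all three are vacant. If $b>a$, her move captures $M=\{m_0,\dots,m_a\}$. If $b=a$, then $L$ has the liberties $\pt1{a+2}$ and $m_{a+2}$, while $M$ has only $\pt4{a+1}$. An atari on $L$ does not change the liberties of $M$, so White can then capture it.

For the last assertion, in the case just considered the liberties of $L$ have height $a+2$ and those of $R$ have height $a+1$. In every other case where neither ladder has three liberties, those of $L$ have $d\le2$ and those of $R$ have $d\ge3$.
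\end{proof}

\textbf{Segment gadget.}
The remaining gadgets consist of black strips called \emph{wires}. White drives a black chain, the \emph{runner}, through them by repeated ataris. A \emph{segment} is a wire with three liberties: an entrance, a link and an exit. The link leads to a post unless we say otherwise. The exit is a joint, normally the entrance of the next gadget.

When Black plays on the entrance, the runner has the link and the exit as its liberties. White should fill the link, and Black then plays on the exit. If she fills the exit instead, he connects to a wall at the link.

\textbf{White switch gadget.}
This is a wire with an entrance and two exits. White fills one exit, and the runner leaves by the other.

\textbf{Black switch gadget.}
This is a segment that also carries the left part of pattern (f). The vacant point of the pattern is the entrance of another wire. Whenever the runner contains the switch and is in atari, Black may capture the white stone in the notch. White cannot play in the notch, since that is suicide. Her only atari is on the old liberty of the runner. Black then fills the notch, and the chase continues in the other wire.

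\textbf{Crossover gadget.}
This gadget has joints $1,1',2,2',3,4,5,5',6,6'$ and two white chains $G$ and $G'$, called \emph{guards}. Each guard has one eye and two links. There are ten wires, which we list by their liberties.
\begin{center}
\begin{tabular}{ccc}
\toprule
left & middle & right\\
\midrule
$1$, link to $G$, $2$ & & $1'$, link to $G'$, $2'$\\
$2$, link to a post & & $2'$, link to a post\\
$2$, $3$ & & $2'$, $3$\\
 & $3$, $4$ & \\
 & $4$, $5$, $5'$ & \\
$5$, link to $G$, $6$ & & $5'$, link to $G'$, $6'$\\
\bottomrule
\end{tabular}
\end{center}
The diagram is planar, with $G$ on the left and $G'$ on the right. A runner that enters at $1$ leaves at $6'$ by the sequence
\begin{center}
B-$1$, W-link, B-$2$, W-link, B-$3$, W-$2'$, B-$4$, W-$5$, B-$5'$, W-link, B-$6'$.
\end{center}
It has exactly two liberties before each White move, and neither guard is put in atari.

White's other ataris fail. If she leaves a link open, Black plays on it. If she plays $4$ instead of $2'$, Black plays $2'$ and gains two links. If she plays $5'$ instead of $5$, her next move on a link puts $G$ in atari. Black then captures $G$, which frees two links. The passage from $1'$ to $6$ is symmetric.

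\subsection{The Network}\label{network}

Let $F$ be given by a nonempty list of \emph{terms}, each a nonempty set of registers. It is true when the state contains a term.

The network for $F$ has two \emph{sides}. Each side begins with a \emph{root}, a wire whose liberties are a link and an exit. The exit leads to a segment called the \emph{second wire}. The runner of a side is the chain that contains its root. We add the following white chains.
\begin{itemize}
\item The chain $T$ carries the marked stone. It has three gaps and is in contact with both roots.
\item The four links of the roots and second wires lead to one chain $E$. Its only other liberty is an eye.
\item Each root is in contact with its own \emph{fuse}, a chain with two gaps.
\end{itemize}

After the second wire comes a tree of white switches with three exits for every term. Each of these exits leads to a \emph{group} for that term. A group is a series of black switches followed by a segment, each entered through the notch of the one before. It has two exits for every register in the term. From each such exit a \emph{lane} runs to its own \emph{terminal}. This is a segment whose exit is a gap, and which is in contact with that register.

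To lay this out, put the two sides next to each other, with $T$ and $E$ between them and the exits of all groups on one horizontal line. Put the terminals on a higher line, sorted by register, and put the registers above them. Within each group, match exits to terminals from left to right, so that its lanes do not cross each other. Draw the lanes as straight lines in general position. Replace each crossing by a crossover gadget and each remaining piece by a segment. Make the two ladders of each twin neighbours in the order of the registers. Finally, place the twins far apart on one horizontal line above everything else. They then run north-east through empty parallel bands.

The \emph{points of a side} are the liberties of its fuse and of its wires, up to the exits of its groups. The \emph{points of a lane} are the liberties of all wires and guards in its segments and crossovers. No point belongs to both sides, to three lanes, to two lanes of one group, or to one side and a lane of the other side.

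Call a position \emph{intact} if it differs from the initial one only at the kos, at the latches and along the ladders. The next lemma applies to every move, including a pass or a move in the empty part of the board.

\begin{lemma}\label{formula}
Consider an intact position.
\begin{enumerate}
\item[(a)] If Black makes a move after which $F$ is true, White wins.
\item[(b)] If no register has been captured and White makes a move after which $F$ is false, Black wins.
\end{enumerate}
\end{lemma}

\begin{proof}
Every move prescribed below either occupies a point that its player has never occupied, or captures stones that have stood since the start. So the ko rule allows it.

(a) White chooses a side that does not contain Black's move, and a term contained in the state. Black's move lies on at most two lanes. Hence one of the three groups for this term on this side has all its lanes untouched. White drives the runner to that group and goes on with the ataris prescribed for the gadgets. Whenever Black captures a notch stone, she fills the old liberty of the runner. That liberty is a joint: while the runner's last liberty is a notch, no further notch stone touches the runner.

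Black has no other way to answer an atari than to extend or to capture a notch stone. Indeed, $T$, $E$, the fuse, the guards and the registers of the term all keep at least two liberties. White's other stones next to the runner belong to walls. The lanes of the group share no points, so a chase in one does not disturb another. Each lane ends in a gap, where Black cannot extend. Thus he eventually leaves an atari unanswered, and White captures the runner.

By then Black has filled at most two gaps of $T$. Since $T$ was in contact with the root, White can now connect it to a wall.

(b) Call a runner \emph{secure} if it is part of a wall, or has two liberties that touch black walls, or has at least two liberties while its fuse is in atari. White can spoil this only by filling a liberty of the runner. Black then restores it by capturing the fuse or by connecting to a wall. This happens at most twice for each runner.

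Once both runners are secure, $T$ can never gain a liberty, and Black captures it with his next three free moves. Note also that one free move, in a gap of the fuse, secures any runner that has two liberties.

An \emph{attack} is a White move on one of the two liberties of an insecure runner. Black has two defences against a series of attacks on a runner. Each ends with that runner secure.

\emph{First defence.} Suppose that $F$ is false. When the runner reaches a group, Black picks a weak register of its term and a lane to that register. He gets to this lane by capturing notch stones, and follows it. If White chooses a wrong atari in some gadget, the runner becomes secure. Otherwise it reaches the terminal. There Black answers the atari by capturing the register, which again secures the runner. One extra white stone outside the runner's side does no harm if it is on no lane of this side. Nor does it if it is played before Black picks his lane, since he has two disjoint lanes to choose from.

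\emph{Second defence.} Suppose that the runner has not passed its second wire and that its side contains no extra white stone. Suppose also that the other runner is secure, contains its second wire, and has both its links to $E$ occupied. Then the value of $F$ is irrelevant. White must either let Black play on a link or fill the last two links of $E$. In the latter case Black captures $E$ and frees both links. (If she has filled the eye of $E$, she cannot fill its last link at all.) Exchanges around the secure runner do not affect this.

Black starts by meeting attacks on either runner with the first defence. If White fills all four links of $E$, he captures $E$, and both runners are secure. So we may assume that at most one runner passes its second wire, and the two chases do not meet. This stage ends in one of two ways.

It may end because a runner becomes secure. If that runner reached a wall through one of its links to $E$, the first defence still applies to the other runner. Otherwise the second defence applies.

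It may also end because White makes a move $w$ that is not an attack. Number the sides so that runner 1 has advanced at least as far as runner 2.
\begin{itemize}
\item If $w$ is a point of side 2, then $F$ is still false. Black connects runner 2 to a wall at its vacant link, and the first defence applies to runner 1.
\item Otherwise, if neither runner has moved, then $w$ is the move in the statement, and $F$ is false. Black connects runner 1 to a wall, and the first defence applies to runner 2.
\item In the remaining case, White has filled the link of root 1. Black plays on the link of the second wire of side 1 if it is vacant, and in a gap of fuse 1 if not. The second defence applies to runner 2.
\end{itemize}
In every case one runner is now secure, and continued attacks make the other secure. If White instead makes a move that needs no answer, Black secures the other runner through its fuse.
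\end{proof}

\subsection{The Script}

A \emph{script} is a finite directed graph. Its vertices are called \emph{stations}, and each is owned by the player who is to move there. There are two kinds of arcs.
\begin{itemize}
\item A \emph{single move} leads to a station of the other player. For Black it is the flip $\atari(X)$ of a ladder $X$, or the flip of a black latch. For White it is the flip $\escape(X)$ of a ladder $X$, or the flip of a white latch.
\item A \emph{ko path}, written $\kp$, may join any two stations. It stands for a series of ko captures.
\end{itemize}
Each station has a specified set of strong ladders and latches. Ko paths preserve this set, and single moves change it in the stated way. We require that no station meets two single moves. Ignoring directions, we also require that the ko paths form a forest, and that contracting the single moves leaves a simple graph.

\begin{lemma}\label{embed}
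The ko paths of a script can be expanded into paths of alternating ko flips so that the following holds for some $k$. The nodes of the resulting graph have distinct states, of size $k$ at White's nodes and $k+1$ at Black's nodes. Two states differ in exactly one register only if their nodes are adjacent.
\end{lemma}

\begin{proof}
A \emph{class} is a pair of stations joined by a single move, or a station that meets none. Take $k$ large, and give each class a private set of kos, its \emph{code}. These are the strong kos at its stations. Choose the size of the code to give the states the required sizes.

On a ko path from code $P$ to code $Q$, Black deletes the members of $P$ and White adds those of $Q$, in alternation. Seen from either end, the path deletes the code of that end in some order. Choose these orders so that, at each class, the sets of the first two deleted kos are disjoint for different paths.

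Suppose that the states of two nodes differ in at most one register. As $k$ is large, they share a ko, say from the code $P$. Each node is then a station with code $P$ or lies on a path at that class. Two such stations are joined by a single move. On one path, the number of differing kos equals the distance between the nodes.

Otherwise the nodes lie at distances $i$ and $j$ from the class on different paths, where distance $0$ means a station. The paths lead to different codes, so the two nodes together have at most one ko outside $P$. Hence each has deleted at most two members of $P$, and their sets of kos differ in exactly $i+j$ members. So one node is a station and the other is one flip away from its class, with the same strong ladders and latches. These identify the station within its class, so the nodes are adjacent.
\end{proof}

Add two more white latches $p$ and $r$, which are weak at every node. We let $F$ have the following terms:
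\begin{enumerate}
\item the state of each Black node;
\item $S\cup\{p\}$, for each set $S$ of $k$ registers other than $p$ and $r$ that is not the state of a White node;
\item $\{p,r\}$.
\end{enumerate}

In our script, at most one ladder of a twin is weak at any node. At each node reached under our strategies, each twin will be regular or in one of the positions of Lemma \ref{ladder}. A flip from such a position changes exactly one register, captures no register, and keeps the position intact.

\begin{lemma}\label{follow}
At a node, every move other than a flip to an adjacent node loses. The flip may follow an arc forwards or backwards.
\end{lemma}

\begin{proof}
A White move adds at most one register to the state. The result contains a term only if it is the state of a Black node, and that node is adjacent by Lemma \ref{embed}. Otherwise Lemma \ref{formula}(b) applies.

A Black move that is not a flip leaves $F$ true, and Lemma \ref{formula}(a) applies. Suppose that Black flips to a state that belongs to no node. White makes $p$ strong, so $F$ is true and Black must flip again. Then she makes $r$ strong. Now $F$ is true after any Black move.
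\end{proof}

Since a ko cannot be retaken at once, play that enters a ko path in either direction runs to the other end. A latch flip cannot be reversed. So a player can turn forward play backwards in only two ways. The player can leave a station by another of its incoming paths, or can \emph{undo} a ladder move by flipping the same ladder back. Undoing restores the state, although the ladder has grown. A player with no legal flip to an adjacent node loses.

The superko rule does not obstruct the strategies below. Every ladder or latch move is made on a point that was never occupied, and its stone stays at least until the next such move. Between two such moves, play follows the forest of ko paths without turning back, so no state is repeated. Every position reached is therefore new.

\subsection{Tests and the Clock}

A \emph{step} of a ladder is a proper atari followed by the extension. Let $X$ and $Y$ be the ladders of a regular twin. A step of $X$, or its atari, is \emph{calm} if $Y$ is turned out or $|X|<|Y|$. It is \emph{fatal} if $Y$ is turned in and $|X|>|Y|$. By Lemma \ref{ladder}, White can answer a proper atari by capturing $M$ exactly when it is fatal.

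A \emph{round on $X$} is the following piece of script:
\[
u\xrightarrow{\ \alpha\ }\cdot\kp\cdot\xrightarrow{\atari(X)}\cdot\kp
v\xrightarrow{\ \beta\ }\cdot\kp\cdot\xrightarrow{\escape(X)}\cdot
\]
Here $\alpha$ is a single move of Black and $\beta$ is a single move of White. An \emph{idle round} is just $u\xrightarrow{\alpha}\cdot\kp v\xrightarrow{\beta}\cdot$. Consecutive pieces of script are always joined by ko paths, and branches are attached by ko paths. Every use of a piece is a fresh copy.

\textbf{Audits and tests.}
In a \emph{latch round}, $\alpha$ and $\beta$ flip new latches. A \emph{rescue of $X$} is the part of a latch round on $X$ from $v$ onwards. A \emph{dead end} is a White station with no outgoing arc.
\begin{itemize}
\item An \emph{audit of $X$} consists of a rescue of $X$, two latch rounds on $X$, and a dead end. It is attached to a White station at which $X$ is weak.
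\item For a word $X_1\cdots X_m$ in the ladders of one twin, the \emph{test} $X_1\cdots X_m$ consists of latch rounds on $X_1,\dots,X_m$ and a dead end. An audit of $X_i$ is attached at the station $v$ of round $i$.
\end{itemize}

\begin{lemma}\label{test}
\begin{enumerate}
\item[(a)] Suppose that White enters an audit of $X$ after an atari on $X$ in a regular twin. Black wins if the atari was proper and calm. White wins if it was improper or fatal.
\item[(b)] Suppose that a test is entered with its twin regular. Black wins if all the successive steps of its word are calm. White wins if one of them is fatal.
\end{enumerate}
\end{lemma}

\begin{proof}
Undoing a move in a latch round or a rescue loses. If White undoes $\atari(X)$, Black goes back along the preceding ko path. White is then to move just after the black latch flip, and she can neither reverse it nor retake the last ko. In the same way, the white latch punishes Black for undoing $\escape(X)$. So we may assume that play goes forwards.

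(a) Suppose that the atari was proper and calm. Then neither this step of $X$ nor the next is fatal. Black plays proper ataris, and White's first two escapes must be extensions. Hence Black can give atari in both rounds, and White reaches the dead end.

If the atari was fatal, White captures $M$ in the rescue. If it was improper, she extends in the rescue, and if necessary captures $M$ in the first round. By Lemma \ref{ladder}, $X$ has at least three liberties before the second round. So Black reaches an arc $\atari(X)$ that he cannot follow, and loses.

(b) If all steps are calm, Black plays proper ataris. White must extend each time, and she loses in an audit or at the dead end. If some step is fatal, White extends until the first improper or fatal atari, and then enters the audit of that round.
\end{proof}

\textbf{The clock.}
A latch can be used only once, so latch rounds cannot be repeated in a loop. We replace the latches by a twin with left ladder $C$ and right ladder $D$. The difference of their lengths follows a fixed schedule, so any undoing can be detected.

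In a \emph{clock round}, $\alpha=\atari(Z)$ and $\beta=\escape(Z)$ for some $Z\in\{C,D\}$. Let $\bar Z$ be the other clock ladder. A \emph{block} consists of four clock rounds, with $Z=C,C,D,D$ in this order. In a \emph{block on $X$}, where $X$ is a ladder of another twin, the first two rounds are on $X$ and the last two are idle. In an \emph{empty block}, all four are idle.

Let $\tau$ be the word $Z\bar Z^4$ in the first and third rounds, and $\bar Z^4$ in the second and fourth. Each clock round has these branches:
\begin{itemize}
\item at $u$, Black's \emph{challenge}, which is the test $\tau$;
\item at $v$, White's \emph{claim}, which is a rescue of $Z$ followed by the test $\tau$;
\item at $v$, an audit of $Z$, and an audit of $X$ if the round is on $X$.
\end{itemize}
Say that the ladders are \emph{at rest} if all twins are regular, all ladders are turned out, and $|D|=|C|+1$.

\begin{lemma}\label{block}
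Suppose that a block is entered with the ladders at rest. Each player has a strategy that either wins or completes the block with the ladders at rest. In the latter case $C$, $D$ and the ladder $X$ of the block, if any, have grown by two, and the other ladders are unchanged.

Moreover, if play is at the last station of a block with the ladders at rest, and Black moves backwards from it, White wins.
\end{lemma}

\begin{proof}
Both strategies go forwards, Black with proper ataris and White with extensions. In such play all steps are calm. So an audit loses for White after a proper atari. After an improper one, she enters the audit at $v$ and wins.

On schedule, $|Z|-|\bar Z|$ equals $-1$ at the start of the first and third rounds, and $0$ at the start of the other two. The ladder $\bar Z$ is turned out. In a challenge or claim, let $\delta$ be the value of $|Z|-|\bar Z|$ when the four steps of $\bar Z$ begin. A step of $Z$ before them is calm. We have the following values.
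\begin{center}
\begin{tabular}{lcc}
\toprule
 & on schedule & $Z$ one longer than scheduled\\
\midrule
challenge & $\delta=0$ & $\delta=1$\\
claim & $\delta=1$ & $\delta=2$\\
\bottomrule
\end{tabular}
\end{center}
If $\delta=1$, then $Z$ is turned out, all four steps are calm, and Black wins. If $\delta$ is $0$ or $2$, then $Z$ is turned in, the fourth step is fatal, and White wins. So a challenge or claim made on schedule loses for the player who makes it. One made when $Z$ has taken an extra step wins for that player.

It remains to treat undoing. If White undoes $\atari(X)$, Black goes back along the ko path, and her only remaining move is to undo $\atari(Z)$. She can undo $\atari(Z)$ only by extending $Z$. Play is then at $u$ with $Z$ one longer than scheduled, and Black wins by the challenge.

If Black undoes $\escape(X)$, White goes back along the ko path, and his only remaining move is to undo $\escape(Z)$. After he undoes $\escape(Z)$, play is at $v$ with $Z$ in atari and one longer than scheduled. White wins by the claim if this atari is proper, and by the audit of $Z$ if it is not. This argument uses only the clock twin, and so it also proves the last assertion.
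\end{proof}

\subsection{The Instance}

A two-counter machine has counters $c_1,c_2\ge0$ and a finite list of instructions of four kinds: ``increase $c$ and go to $j$'', ``if $c=0$ go to $j$, otherwise decrease $c$ and go to $j'$'', ``accept'' and ``reject''. On input $n$ it starts at instruction 1 with $c_1=n$ and $c_2=0$.

We store each counter $c$ in its own twin $(L,R)$, with
\[
|L|-|R|=2c-1
\]
when the ladders are at rest. The script has a Black station $e_i$ for each instruction $i$. It begins with a White station, from which an empty block leads to $e_1$. From $e_i$ it continues as follows.
\begin{itemize}
\item For an increase, a block on $L$ leads to $e_j$.
\item For a conditional instruction, we go to a White station where she chooses between two Black stations, \emph{zero} and \emph{positive}. At zero, Black chooses between the test $LRR$ and an empty block leading to $e_j$. At positive, he chooses between the test $RLL$ and a block on $R$ leading to $e_{j'}$.
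\item For accept, we go to a dead end.
\item For reject, $e_i$ has no outgoing arc.
\end{itemize}
Every route into a station $e_j$ ends with a complete block, and no other station has several incoming arcs. The requirements on a script are therefore met.

The first step of the test $RLL$ is calm and turns $R$ in. The two steps of $L$ then start with $|L|-|R|$ equal to $2c-2$ and $2c-1$. Both are calm if $c=0$, and the second is fatal if $c\ge1$. Likewise, the two steps of $R$ in the test $LRR$ start with $|R|-|L|$ equal to $-2c$ and $1-2c$. Both are calm if $c\ge1$, and the second is fatal if $c=0$. By Lemma \ref{test}, White wins either test if her announcement was true, and Black wins it otherwise.

For example, let White announce that the counter is positive. If $c=0$, the twin may be as in Figure \ref{twin}. The test takes the lengths through $(4,5)$, $(4,6)$, $(5,6)$, $(6,6)$, and White reaches the dead end. If $c=1$ and the lengths are $(6,5)$, they become $(6,6)$ and then $(7,6)$. After the third atari, the only liberty of $M$ is $\pt37$, and White captures there in the audit.

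The instance consists of the registers of this script and the network for its formula $F$. The registers are in the state of the first station, and White is to move. The twin of $c_1$ has lengths $(4+2n,5)$, and the other two twins have lengths $(4,5)$.

\begin{theorem}\label{main}
From a two-counter machine and an input $n$, one can compute a finite position on the infinite board with a marked white stone such that, under both the basic ko rule and the superko rule:
\begin{enumerate}
\item[(a)] if the machine accepts, Black kills;
\item[(b)] if the machine rejects, White lives;
\item[(c)] if the machine does not halt, White can prevent the capture forever.
\end{enumerate}
For a fixed machine, the positions differ only in the length of one ladder. In particular, it is undecidable whether Black kills, even under the promise that Black kills or White lives.
\end{theorem}

\begin{proof}
Suppose that the machine accepts. Black moves forwards from every $e_i$, plays the blocks as in Lemma \ref{block}, and enters a test of a counter exactly when White's announcement is false. Unless he wins earlier, play follows the computation and reaches the dead end after the accepting instruction. There White loses by Lemma \ref{follow}.

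Suppose that the machine does not accept. White makes true announcements and plays the blocks as in Lemma \ref{block}. If Black enters a test of a counter, he loses. If he leaves some $e_j$ backwards along another incoming path, play arrives at the last station of a block with the ladders at rest. He cannot retake the last ko, so he must move backwards again, and he loses by Lemma \ref{block}. Otherwise play follows the computation. At a rejecting instruction Black has no forward move and loses. If the computation never ends, neither does the sequence of flips, and $T$ is never captured.

Finally, two-counter machines compute all partial recursive functions, with the argument $e$ encoded as $2^e$ \cite{minsky}. So there is a fixed machine that accepts $2^e$ if the $e$-th Turing machine on input $e$ halts with output $0$, rejects it if that machine halts with another output, and runs forever otherwise. No algorithm separates the accepted inputs from the rejected ones.
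\end{proof}

The theorem also has a consequence for finite boards. Place a position in the south-west corner of an otherwise empty $N\times N$ board. Say that it is \emph{settled from $N_0$} if Black kills for all $N\ge N_0$, or White lives for all $N\ge N_0$.

\begin{corollary}
Fix either ko rule. Given a corner position that is settled from some $N_0$, no algorithm can determine which of the two alternatives holds, and no algorithm can find such an $N_0$.
\end{corollary}

\begin{proof}
Put the position of Theorem \ref{main} near the corner. The ladders run away from both edges. If the machine halts, the winning strategy uses ladders of bounded length. Lemma \ref{formula} does not depend on the size of the empty area. So the strategy works on every sufficiently large board, and the position is settled. This proves the first statement. The second follows, because the status on any one finite board can be computed.
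\end{proof}

\section{Complexity of Life and Death with the Basic Ko Rule}\label{upper}

\subsection{Overview of the Proof}

White has infinitely many moves at each turn. It is therefore not obvious that a forced capture has a finite proof, or even a bounded length. We show that under the basic ko rule, Black can treat all but finitely many of her moves as a pass.

The basic ko rule bans at most one point at a time. A point is banned exactly when the last move captured one stone, on that point, and the capturing stone is a one-stone chain with no other liberty. A \emph{situation} records a finite position, the player to move, the banned point if there is one, and whether the marked stone has been captured.

\subsection{Certificates}

The \emph{zone} $Z(\mathcal C)$ of a finite tree $\mathcal C$ of situations consists of all points that are occupied somewhere in $\mathcal C$, together with their neighbours. We call $\mathcal C$ a \emph{certificate} if it has the following properties.
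\begin{itemize}
\item At each leaf, the marked stone has been captured.
\item Each other Black situation has one child, reached by a legal move.
\item Each other White situation has a child reached by passing, with some subtree $\mathcal C_0$. It also has one child for every legal placement in $Z(\mathcal C_0)$.
\end{itemize}
Two situations \emph{agree on} a set if they have the same stones and banned points in that set, the same player to move, and the same status of the marked stone.

\begin{lemma}\label{sound}
Let $\mathcal C$ be a certificate of depth $h$ with root $\sigma$. From every situation $\sigma'$ that agrees with $\sigma$ on $Z(\mathcal C)$, Black can force the capture within $h$ moves.
\end{lemma}

\begin{proof}
We use induction on $h$; the case $h=0$ is clear. The zone contains all stones of $\sigma$ and their neighbours. So each chain of $\sigma$ is a chain of $\sigma'$ with the same liberties. The zone also contains every placement in $\mathcal C$ and its neighbours. Hence each move from the root of $\mathcal C$ is legal in $\sigma'$, captures the same stones and creates the same ban. The resulting situations agree on the zone. This settles Black's turn, and each White move that occurs in $\mathcal C$.

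Let White place a stone legally at $x$ in $\sigma'$. Suppose first that $x\in Z(\mathcal C_0)$. Then $x$ is vacant and not banned in $\sigma$. If it were suicide in $\sigma$, its four neighbours would be stones of $\sigma$, and it would be suicide in $\sigma'$ too. So the move occurs in $\mathcal C$.

If $x\notin Z(\mathcal C_0)$, then $x$ touches no stone of $\sigma$. The move changes no stone in $Z(\mathcal C_0)$ and leaves no ban there. The result agrees with the root of $\mathcal C_0$ on $Z(\mathcal C_0)$, and the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{complete}
If Black kills from a situation, that situation is the root of a certificate.
\end{lemma}

\begin{proof}
Consider a situation without a certificate. The marked stone is still on the board. If Black is to move, none of his moves leads to a situation with a certificate.

If White is to move, she has a move to a situation without one. Otherwise we could take a certificate $\mathcal C_0$ for the pass and certificates for the finitely many legal placements in $Z(\mathcal C_0)$, and combine them. So White can avoid situations with certificates forever, and Black does not kill.
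\end{proof}

\begin{theorem}
With the basic ko rule, the set of finite positions on the infinite board in which Black kills is recursively enumerable, and is complete for this class under many-one reductions. For each such position there is a number $h$ such that Black can force the capture within $h$ moves.
\end{theorem}

\begin{proof}
By Lemmas \ref{sound} and \ref{complete}, Black kills if and only if there is a certificate, and its depth bounds the length of play. Certificates can be enumerated and checked. Hardness follows from Theorem \ref{main}, in which Black kills exactly when the machine accepts.
\end{proof}

In particular, under the basic ko rule, the capture of a stone in a finite position never has a transfinite game value.

\section{Conclusion}

Six ladders and finitely many kos are enough to run a two-counter machine across the empty board. Life and death for finite positions on the infinite board is therefore undecidable under both ko rules, and RE-complete under the basic ko rule.

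Two questions remain. For superko we have only the lower bound. Lemma \ref{sound} does not carry over, because a distant stone lifts bans that a pass leaves in force. We do not know whether the problem is recursively enumerable in that case.

Also, our results concern one marked stone, and the construction makes the rest of the vacant board irrelevant to its fate. In Kill-all Go, a living group anywhere would count. We do not know how to prove that White can always make one in a sufficiently large empty area.

\end{document}
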